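\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem*{informal}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Sim}{\mathrm{Sim}}

\begin{document}
\title{Private Asymptotic Compression of Prior-Free Interactive Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Many copies of a finite two-party protocol can be simulated on worst-case inputs at a rate equal to its prior-free information cost. Padda and Touchette do so with one additional round, by letting the players estimate the joint type of their inputs. We ask what the rate becomes when honest-but-curious players may learn nothing beyond the simulated transcripts. For every finite protocol, and with no limit on rounds, we give single-letter formulas for the optimal trade-off between communication and shared randomness. One formula applies when the error on $n$ copies vanishes more slowly than $n^{-1/2}$. Another applies when it vanishes faster than $(n\log n)^{-1/2}$ but not exponentially. For deterministic protocols, both equal the information cost. For randomized two-round protocols with free shared randomness, the first can be exponentially larger than the information cost, and the second can be exponentially larger than the first. Round preservation also fails: for every $r$, some deterministic four-round protocol cannot be compressed privately to its information cost in $r$ rounds. In the same two error regimes, we obtain the amortized communication complexity, with free shared randomness, of every two-party functionality that has a finite perfectly secure protocol.

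\section{Introduction}
\subsection{Motivation and Prior Work}
\subsubsection{Compression of interactive protocols}

\paragraph{Known prior}
Suppose that Alice and Bob run a protocol $\pi$ on inputs $X,Y\sim\mu$ and obtain the transcript $\Pi$. What they learn about each other is measured by the information cost
\[
IC_\mu(\pi)=I(\Pi;X|Y)+I(\Pi;Y|X).
\]
Braverman and Rao \cite{BR} showed that this is also the number of bits per copy needed to simulate many independent executions. Yassaee, Gohari and Aref \cite{YGA} determined the trade-off with shared randomness for interactive channel simulation.

\paragraph{Prior-free inputs}
When a simulation must work on every pair of input sequences, the optimal rate is $IC(\pi)=\max_\mu IC_\mu(\pi)$. This is the reverse Shannon theorem \cite{BDHSW} for one round, and is due to Braverman \cite{Bra} in general. Padda and Touchette \cite{PT} attain this rate for a $j$-round protocol using $j+1$ rounds and a linear amount of shared randomness.

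Their simulation reveals more than $\pi$ does, in three ways. The players exchange a sample of their inputs. The lengths of the messages depend on the resulting estimate of the joint type. So does the number of shared random bits that are used. None of this affects the rate of information leaked in the limit, but each may disclose a global property of the inputs that the transcripts would have kept hidden. That the length of a compressed message can be a side channel is well known in practice \cite{Kel}.

\subsubsection{Private computation}

\paragraph{One copy}
A protocol is secure against honest-but-curious players if each player's view can be generated from their own input and output. Kushilevitz \cite{Kus} and Beaver \cite{Bea} characterized the deterministic functions with a common output that have perfectly secure protocols. Each of them has a deterministic secure protocol.

\paragraph{Many copies}
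The closest work to ours is that of Data, Kurri, Ravi and Prabhakaran \cite{DKRP}. They consider securely computable randomized functionalities, with i.i.d.\ inputs from a known prior and $o(n)$ bits of leakage. Given enough shared randomness, privacy then costs no communication. Moreover, their whole rate region is attained with one round more than the minimum needed for one copy. The difficulty above does not arise in their setting, since a known prior fixes all lengths in advance.

This leaves the following question, which to our knowledge has not been studied. \emph{At what rate can a protocol be compressed, without a prior, if the compression must reveal nothing that the protocol does not?}

\subsection{Summary of Results}
Throughout, protocols are finite, the players are honest-but-curious, and communication is measured in the worst case. The error $\epsilon_n$ bounds, in total variation distance, both the failure of the simulation and its failure to be private.

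\subsubsection{Techniques}
\paragraph{Equivalent priors}
Everything that is sent must be explainable from Alice's input and the transcripts, and also from Bob's input and the transcripts. A change of prior that is invisible to one of the two players therefore cannot affect the lengths of the messages. We show that it cannot affect the amount of shared randomness used by each player either. Chaining such changes partitions the priors into classes. If the error is small enough, a derivative argument merges all priors that give the same transcript distribution. A related idea, distribution switching, was used for three-party lower bounds by Data, Prabhakaran and Prabhakaran \cite{DPP}.

\paragraph{Coding for a class}
In our protocol, the players locate the class of their joint type and then use one code for the whole class. The code combines random binning, as in \cite{YGA}, with pipelining. We also use rounding on a randomly shifted grid \cite{SZ} and, as in \cite{PT}, Newman's argument \cite{New}.

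\subsubsection{Results}
Let $G_A(\mu)$ be the entropy of Alice's messages as Bob sees them, and let $H_A(\mu)$ be their entropy as she sees them, so that $I(\Pi;X|Y)=G_A-H_A$. Define $G_B$ and $H_B$ in the same way.

\begin{informal}[Informal summary of Theorems \ref{thm:ach} and \ref{thm:conv}]
With shared randomness at rate $s$ and no limit on rounds, the optimal rate of private simulation is
\[
\max\Big[G_A(\mu_1)+G_B(\mu_2)-\min\{s,\ H_A(\mu_3)+H_B(\mu_4)\}\Big],
\]
where the maximum is over four priors in a common class.
\begin{itemize}
\item If $\epsilon_n\to0$ and $\epsilon_n\sqrt n\to\infty$, the classes are generated by the linear changes of prior that are invisible to one player. We call this rate $PC_v(\pi,s)$.
\item If $\epsilon_n\sqrt{n\log n}\to0$ and $\epsilon_n=2^{-o(n)}$, a class consists of all priors with a given transcript distribution. We call this rate $PC_t(\pi,s)$.
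\end{itemize}
\end{informal}

Taking four equal priors gives the sum rate of \cite{DKRP} for the functionality that outputs $\Pi$. The price of privacy is that the four terms may be made worst by different priors. We omit $s$ when shared randomness is free, so that $IC(\pi)\le PC_v(\pi)\le PC_t(\pi)$. These three rates coincide for deterministic protocols and for one-round protocols (Corollary \ref{cor:free}). In general they do not.

\begin{informal}[Informal summary of Theorems \ref{thm:sep1} and \ref{thm:sep2}]
There are randomized two-round protocols with $IC=O(\log\ell)$ and $PC_v\ge\ell$. There are others with $PC_v=O(\log\ell)$ and $PC_t\ge\ell-\lceil\log\ell\rceil$.
\end{informal}

The conclusion of \cite{PT,DKRP} that one additional round is enough also fails.

\begin{informal}[Informal summary of Theorems \ref{thm:ach} and \ref{thm:rounds}]
In either error regime, a $j$-round protocol of length $L$ can be simulated privately in $r\ge4j$ rounds at a rate within $O(jL/r)$ of the optimum. For every $r$, the order $L/r$ is necessary for some randomized three-round protocol, and a positive gap is necessary for some deterministic four-round protocol.
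\end{informal}

The formulas also give the amortized cost of secure two-party computation with free shared randomness, for functionalities with a finite perfectly secure protocol (Corollary \ref{cor:func}).

Section \ref{sec:prelim} fixes the model, and Section \ref{sec:equiv} studies the two equivalence relations. Section \ref{sec:main} proves the formulas. Section \ref{sec:cost} gives the separations and the lower bounds on rounds. Four proofs are deferred to the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}
Logarithms are in base 2, and $\Delta$ denotes total variation distance. Bold letters denote sequences of length $n$. In asymptotics in $n$, constants may depend on the protocol and other fixed parameters, but not on the input sequences.

\subsection{Interactive protocols and information cost}
\begin{definition}[Protocols]
A $j$-round protocol $\pi$ has finite input alphabets $\mathcal X,\mathcal Y$ and finite message alphabets $\mathcal M_i$. In an odd round $i$, Alice draws $M_i\sim p_i(\cdot|x,M_{<i})$. In an even round, Bob draws $M_i\sim p_i(\cdot|y,M_{<i})$. The transcript is $\Pi=M_1\cdots M_j$, and the length is $L=\sum_i\lceil\log|\mathcal M_i|\rceil$. The protocol is deterministic if every $p_i$ is.
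\end{definition}
Grouping the odd and the even factors, the probability of a transcript $m$ is $p(m|x,y)=a_m(x)b_m(y)$. For a sequence $z$ of $n$ transcripts, $a_z(\bx)$ and $b_z(\by)$ denote the products over the copies. For a prior $\mu$, set
\begin{align*}
G_A(\mu)&=\sum_{i\text{ odd}}H(M_i|Y,M_{<i}), & H_A(\mu)&=\sum_{i\text{ odd}}H(M_i|X,M_{<i}),\\
G_B(\mu)&=\sum_{i\text{ even}}H(M_i|X,M_{<i}), & H_B(\mu)&=\sum_{i\text{ even}}H(M_i|Y,M_{<i}).
\end{align*}
These are continuous functions of $\mu$, and
\[
H_A=\E[-\log a_\Pi(X)],\qquad H(\Pi|Y)=G_A+H_B,\qquad I(\Pi;X|Y)=G_A-H_A.
\]
The same identities hold with the players exchanged.

\subsection{Private simulation}
A simulation $\hat\pi^n$ is a protocol on $\mathcal X^n\times\mathcal Y^n$ that uses private coins and a shared uniform string $R$ of $SR$ bits. It sends at most $CC$ bits, and $R$ and the earlier bits determine who sends the next one. A round is a maximal run of bits from one player. The \emph{record} $T$ consists of $R$ and all the bits sent. The players output $Z_A$ and $Z_B$.

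\begin{definition}[Private simulation]\label{def:priv}
The simulation is $\epsilon$-private if there are channels $\Sim_A,\Sim_B$ such that, for every $(\bx,\by)$, the triple $(T,Z_A,Z_B)$ is within distance $\epsilon$ of both
\[
\big(\Sim_A(\bx,\Pi^n),\Pi^n,\Pi^n\big)\quad\text{and}\quad\big(\Sim_B(\by,\Pi^n),\Pi^n,\Pi^n\big),\qquad \Pi^n\sim p^n(\cdot|\bx,\by).
\]
We call these Alice's and Bob's \emph{ideal worlds}. The rate of a sequence of simulations is $\limsup CC/n$, and the optimal rate is the infimum of these rates.
\end{definition}

Given the inputs and the record, the two players' private coins are independent, and each is distributed according to that player's input and the record alone. Hence a simulator can also supply its player's coins, so the definition covers the entire view.

It also follows that $Z_A$ and $Z_B$ are conditionally independent. They agree except with probability $\epsilon$, so each equals its most likely value except with probability $\epsilon$. At the cost of tripling $\epsilon$, \emph{we assume in all lower bounds that $Z_A$ is a function of $(\bx,T)$ and $Z_B$ is a function of $(\by,T)$.}

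\subsection{Standard inequalities}
We use Hoeffding's inequality, which also holds for sampling without replacement \cite{Hoe}, and the usual bounds on the number and size of conditional type classes \cite{CT}.

\begin{lemma}\label{lem:ratio}
If $\Delta(P,Q)\le\epsilon$, then $\frac12\le P(w)/Q(w)\le2$ except with probability $3\epsilon$ over $w\sim P$.
\end{lemma}
\begin{proof}
Where $P>2Q$ we have $P\le2(P-Q)$. Where $P<Q/2$ we have $P\le Q-P$.
\end{proof}

\begin{lemma}[Leftover hashing \cite{HILL}]\label{lem:lhl}
Let $W\sim P$, let $h$ be a uniformly random function into $\{0,1\}^{k_0}$, and let $U$ be uniform on that set. For every $k$,
\[
\E_h\,\Delta(h(W),U)\le\Pr[P(W)>2^{-k}]+2^{(k_0-k)/2}.
\]
\end{lemma}

\section{Equivalent Priors}\label{sec:equiv}
\subsection{Common statistics}
For a real function $\kappa$ on $\mathcal X\times\mathcal Y$, define
\[
(V_A\kappa)(x,m)=\sum_y\kappa(x,y)p(m|x,y),\qquad (V_B\kappa)(y,m)=\sum_x\kappa(x,y)p(m|x,y).
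\]
Thus $V_A\mu$ is the law of Alice's view $(X,\Pi)$, and $V_B\mu$ is the law of Bob's.

\begin{definition}[Equivalent priors]
Priors $\mu,\nu$ are \emph{view-equivalent}, written $\mu\sim_v\nu$, if $\mu-\nu\in\ker V_A+\ker V_B$. They are \emph{transcript-equivalent}, written $\mu\sim_t\nu$, if they give the same law to $\Pi$. For $*\in\{v,t\}$ and $s\in[0,\infty]$, let
\begin{equation}\label{eq:pc}
PC_*(\pi,s)=\max_{\mu_1\sim_*\mu_2\sim_*\mu_3\sim_*\mu_4}\Big[G_A(\mu_1)+G_B(\mu_2)-\min\{s,H_A(\mu_3)+H_B(\mu_4)\}\Big],
\end{equation}
and let $PC_*(\pi)=PC_*(\pi,\infty)$.
\end{definition}
View-equivalence implies transcript-equivalence, so $IC(\pi)\le PC_v(\pi,s)\le PC_t(\pi,s)$.

Call $\phi(x,y)$ a \emph{common statistic} if there are functions $f,g$ such that, for all $x,y$,
\begin{equation}\label{eq:common}
\phi(x,y)=\E[f(x,\Pi)\,|\,x,y]=\E[g(y,\Pi)\,|\,x,y].
\end{equation}
We write $\phi(\mu)=\E_\mu\phi$.

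\begin{lemma}\label{lem:stat}
For $*\in\{v,t\}$, there is a common statistic $\phi$ with values in some $\mathbb R^d$ such that $\mu\sim_*\nu$ if and only if $\phi(\mu)=\phi(\nu)$. For $*=t$, one can take $f=g$ to depend on $\Pi$ only. Every common statistic has the same mean under view-equivalent priors.
\end{lemma}
\begin{proof}
The real common statistics form the space $\operatorname{im}V_A^{\mathsf T}\cap\operatorname{im}V_B^{\mathsf T}=(\ker V_A+\ker V_B)^\perp$. For $*=v$, take a basis of this space. For $*=t$, let $f=g$ be the indicator vector of $\Pi$.
\end{proof}

\subsection{Switching between priors}
The next lemma shows that a quantity known to both players in a private simulation cannot distinguish equivalent priors. Here $\E_\mu$ refers to inputs that are i.i.d.\ from $\mu$.

\begin{lemma}\label{lem:switch}
Consider an $\epsilon$-private simulation. Let $\psi_A(\bx,T)$ and $\psi_B(\by,T)$ be bounded by a constant. Suppose that, on every input, $|\psi_A-\psi_B|\le1/n$ except with probability $3\epsilon$. Let $\mu,\nu$ be fixed priors of full support.
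\begin{enumerate}
\item[(a)] If $\mu\sim_v\nu$, then $|\E_\mu\psi_A-\E_\nu\psi_A|=O(\epsilon+1/n)$.
\item[(b)] If $\mu\sim_t\nu$, then $|\E_\mu\psi_A-\E_\nu\psi_A|=O\big((\epsilon+1/n)\sqrt{n\log n}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $\nu-\mu=\kappa_A+\kappa_B$ with $\kappa_A\in\ker V_A$ and $\kappa_B\in\ker V_B$. Both terms have total mass zero. Starting from $\mu$, add $\kappa_A/q$ and $\kappa_B/q$ alternately, $q$ times each. This path stays within $O(1/q)$ of the segment from $\mu$ to $\nu$. For a large constant $q$, it therefore consists of priors.

A step in $\ker V_A$ leaves the law of $(\bX,T)$ in Alice's ideal world unchanged, so it changes $\E\psi_A$ by $O(\epsilon)$. Likewise, a step in $\ker V_B$ changes $\E\psi_B$ by $O(\epsilon)$. Under every prior, $\E\psi_A$ and $\E\psi_B$ differ by $O(\epsilon+1/n)$. Summing over the $2q$ steps proves (a).

Part (b) is proved in the Appendix.
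\end{proof}

\section{Private Compression of Interactive Protocols}\label{sec:main}
\subsection{A protocol that reveals only the transcripts}

\begin{theorem}\label{thm:ach}
Let $\pi$ have $j$ rounds and length $L$. Fix $s\in[0,\infty]$, an integer $K\ge1$, a number $\eta>0$, and a sequence $\epsilon_n\in(0,1)$ with $\log(1/\epsilon_n)=o(n)$. Let $*=t$, or let $*=v$ and assume that $\epsilon_n\sqrt n\to\infty$. For all large $n$, there is a simulation with the following properties:
\begin{itemize}
\item It is $\epsilon_n$-private;
\item It has at most $2j+2K$ rounds;
\item It uses at most $ns$ shared random bits;
\item It sends at most $n\big(PC_*(\pi,s)+2jL/K+\eta\big)$ bits.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a small $\delta>0$, and take $\phi,f,g$ from Lemma \ref{lem:stat}. The string $R$ has $\lfloor n\min\{s,L\}\rfloor$ bits. We first allow an additional public \emph{seed}, which consists of:
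\begin{itemize}
\item a uniformly random partition of the copies into $K$ batches of size $N=\lfloor(1-\delta)n/K\rfloor$ and a test batch containing the rest;
\item a uniformly random translate of the grid of cubes of side $\delta$ in $\mathbb R^d$;
\item independent uniformly random hash functions for each use below.
\end{itemize}
The protocol is as follows.
\begin{enumerate}
\item The players run $\pi$ verbatim on the test batch.

\item Alice computes the average $\bar f$ of $f(x,\Pi)$ over the test batch, and announces the cube that contains it. Let $\mathcal C$ be the set of priors $\mu$ for which $\phi(\mu)$ is within $\ell^\infty$ distance $\delta$ of the centre of that cube. The players stop if $\mathcal C$ is empty.

\item They set $g_A=\max_{\mathcal C}G_A$ and $g_B=\max_{\mathcal C}G_B$. By a fixed rule, they choose $0\le\rho_A\le\min_{\mathcal C}H_A$ and $0\le\rho_B\le\min_{\mathcal C}H_B$ such that
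\[
\rho_A+\rho_B=\min\{s,\ \min_{\mathcal C}H_A+\min_{\mathcal C}H_B\}.
\]

\item The remaining communication is divided into slots $\sigma=1,\dots,j+2K-2$, and Alice speaks in the odd slots. The $i$th messages of batch $k$ are produced in slot $i+2(k-1)$. Each slot with $j\le\sigma\le2K$ contains every round of its speaker exactly once, each from a different batch. These slots are \emph{coded} as in step 5. The others, of which there are at most $2j$, are sent verbatim.

\item Consider a coded slot of Alice; Bob's are symmetric. Let $W$ be the tuple of messages in the slot, and let $P$ be its law given $\bx$ and the earlier messages. Let $h_0$ and $h_1$ be hash functions with output lengths
\[
k_0=\lfloor N\max\{0,\rho_A-2\delta\}\rfloor,\qquad k_1=\lceil N(g_A+2\delta)\rceil-k_0.
\]
Let $U$ be the next $k_0$ unused bits of $R$.
\begin{enumerate}
\item Alice samples $W$ from $P$ conditioned on $h_0(W)=U$, or arbitrarily if this event has probability zero. She sends $h_1(W)$.
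\item Bob lists the tuples for which the empirical entropies $H(M_i|Y,M_{<i})$ of the batches in the slot sum to at most $g_A+\delta$. He takes the unique listed tuple that matches both hash values, or an arbitrary tuple if there is no unique match.
\end{enumerate}

\item Each player outputs their copy of the $n$ transcripts.
\end{enumerate}

The following claim is proved in the Appendix.
\begin{claim}\label{clm:err}
There are simulators for each value $\omega$ of the seed with the following property. Let $e(\omega,\bx,\by)$ be the larger of the two distances in Definition \ref{def:priv}. Uniformly in the inputs, $\E_\omega e$ is $2^{-\Omega(n)}$ if $*=t$, and is $O(n^{-1/2})$ if $*=v$.
\end{claim}
Thus $\E_\omega e\le\epsilon_n/2$ for large $n$. Draw $O(n/\epsilon_n^2)$ independent seeds. By Hoeffding's inequality and a union bound over the inputs, some such list makes the average of $e$ at most $\epsilon_n$ on every input. Alice privately picks a uniform index into this list and includes it in her first message. This costs $o(n)$ bits. The simulators also pick a uniform index, so the resulting protocol is $\epsilon_n$-private.

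The bound on the rounds is immediate. Each player has at most $K$ coded slots, so at most $KN(\rho_A+\rho_B)$ bits of $R$ are needed. Let $\Phi_\delta$ be the maximum in \eqref{eq:pc}, taken instead over priors whose values of $\phi$ are pairwise within $2\delta$. Then $g_A+g_B-\rho_A-\rho_B\le\Phi_\delta$ whichever cube is announced. Hence, on every execution,
\[
CC\le n\big(\delta L+2jL/K+\Phi_\delta+8\delta\big)+o(n).
\]
By compactness and continuity, $\Phi_\delta\to PC_*(\pi,s)$ as $\delta\to0$. It remains to take $\delta$ small enough.
\end{proof}

\subsection{A matching lower bound}
\begin{theorem}\label{thm:conv}
Consider $\epsilon_n$-private simulations of $\pi$, with any number of rounds, such that $\limsup SR/n\le s$.
\begin{itemize}
\item If $\epsilon_n\to0$, then $\liminf CC/n\ge PC_v(\pi,s)$.
\item If $\epsilon_n\sqrt{n\log n}\to0$, then $\liminf CC/n\ge PC_t(\pi,s)$.
\end{itemize}
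\end{theorem}

\begin{proof}
Passing to a subsequence, we may assume that $CC\le cn$ for a constant $c$. Write $\epsilon=\epsilon_n$. The probability of a record $T$ factors as $2^{-SR}\alpha_T(\bx)\beta_T(\by)$, where $\alpha_T$ is the product of the probabilities of Alice's bits and $\beta_T$ is that of Bob's. Let $N_A(T)$ and $N_B(T)$ count the bits that each player sends. Define
\[
D_A(\bx,T)=\log\frac{\alpha_T(\bx)}{a_{Z_A}(\bx)},\qquad D_B(\by,T)=\log\frac{\beta_T(\by)}{b_{Z_B}(\by)},
\]
where undefined or infinite values are replaced by $0$. One can think of $D_A$ as the number of Alice's coin tosses that the shared string has replaced.

We first show that Bob knows $D_A$. In his ideal world, the triple $(T,z,z)$ has probability $a_z(\bx)b_z(\by)\Sim_B(T|\by,z)$. By Lemma \ref{lem:ratio}, on every input and except with probability $3\epsilon$, we have $Z_A=Z_B$ and
\begin{equation}\label{eq:known}
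|D_A-D'_A|\le1,\qquad\text{where}\quad D'_A(\by,T)=SR-D_B(\by,T)+\log\Sim_B(T|\by,Z_B).
\end{equation}
Since $\Sim_B\le1$, the same event gives
\begin{equation}\label{eq:sr}
D_A+D_B\le SR+1.
\end{equation}

\begin{claim}\label{clm:one}
For inputs that are i.i.d.\ from a fixed prior $\mu$, with probability $1-o(1)$,
\[
D_A\le nH_A(\mu)+o(n)\qquad\text{and}\qquad N_A+D_A\ge nG_A(\mu)-o(n).
\]
\end{claim}
\begin{proof}
We have $D_A\le-\log a_{Z_A}(\bX)$, and $(\bX,Z_A)$ is $\epsilon$-close to $n$ independent copies of $(X,\Pi)$. The first bound follows from the law of large numbers.

For the second, let $\bar\alpha_T(\by)$ and $\bar a_z(\by)$ be the averages of $\alpha_T(\bX)$ and $a_z(\bX)$ over $\bX\sim\mu^n(\cdot|\by)$. For one copy, $\E[-\log\bar a_\Pi(Y)]=H(\Pi|Y)-H_B=G_A$. Hence $-\log\bar a_{Z_B}(\bY)=nG_A+o(n)$ with high probability.

Now apply Lemma \ref{lem:ratio} to the real and ideal laws of $(\bY,T,Z_B)$. Except with probability $3\epsilon$, it shows that $\log(\bar\alpha_T/\bar a_{Z_B})$ is within $1$ of $D'_A$. Finally,
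\[
\E\Big[\frac{2^{-N_A}}{\bar\alpha_T(\bY)}\Big]\le\E\sum_T2^{-SR}\,2^{-N_A(T)}\beta_T(\bY)=1,
\]
because the summand is the probability of $T$ when Alice sends fair coins. By Markov's inequality, $N_A\ge-\log\bar\alpha_T-\log n$ except with probability $1/n$. Combining these bounds with \eqref{eq:known} proves the claim.
\end{proof}

Let $d_A$ be $D_A/n$ clipped to $[-c-1,L+1]$. By the claim, clipping has no effect with probability $1-o(1)$ under any fixed prior. By \eqref{eq:known}, Lemma \ref{lem:switch} applies to $d_A$. It also applies to $N_A/n$, which is a function of the record. The same statements hold for Bob.

Let $\mu_1,\dots,\mu_4$ be equivalent priors of full support, for the relation appropriate to $\epsilon_n$. Up to $o(1)$, the expectations of $N_A/n$, $N_B/n$, $d_A$ and $d_B$ are the same under all four. Using the claim under $\mu_1$ and $\mu_2$ gives
\[
CC/n\ge\E[N_A+N_B]/n\ge G_A(\mu_1)+G_B(\mu_2)-\E[d_A+d_B]-o(1).
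\]
Using it under $\mu_3$ and $\mu_4$, together with \eqref{eq:sr}, gives
\[
\E[d_A+d_B]\le\min\{s,\ H_A(\mu_3)+H_B(\mu_4)\}+o(1).
\]
To treat arbitrary equivalent priors, mix each with the uniform prior using the same small weight. This preserves equivalence, and the result follows by continuity.
\end{proof}

\subsection{Consequences}
\begin{corollary}\label{cor:free}
If $\pi$ is deterministic, then $PC_v(\pi,s)=PC_t(\pi,s)=IC(\pi)$ for every $s$. If $\pi$ has one round, then $PC_v(\pi)=PC_t(\pi)=IC(\pi)$.
\end{corollary}
\begin{proof}
For a deterministic protocol, $H_A=H_B=0$. Let $\mu_1,\mu_2$ give the same law $\lambda$ to $\Pi$, and define
\begin{equation}\label{eq:glue}
\mu_0(x,y)=\sum_m\lambda(m)\,\mu_2(x|m)\,\mu_1(y|m).
\end{equation}
The inputs with transcript $m$ form a rectangle. Therefore $V_B\mu_0=V_B\mu_1$ and $V_A\mu_0=V_A\mu_2$, and so $G_A(\mu_1)+G_B(\mu_2)=IC_{\mu_0}(\pi)$.

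For one round, $G_A(\mu_1)-H_A(\mu_3)\le H(\Pi)-H(\Pi|X)_{\mu_3}=I(\Pi;X)_{\mu_3}$. This is the information cost under the product of the marginals of $\mu_3$.
\end{proof}

A functionality $F$ maps $(x,y)$ to a random pair $(O_A,O_B)$ in a finite set. A protocol computes $n$ copies of $F$ \emph{$\epsilon$-securely} if Definition \ref{def:priv} holds with the ideal worlds $(\Sim_A(\bx,O_A^n),O_A^n,O_B^n)$ and $(\Sim_B(\by,O_B^n),O_A^n,O_B^n)$. Perfect security means $\epsilon=0$.

\begin{corollary}\label{cor:func}
Suppose that a finite protocol $\pi$, followed by local output maps, computes one copy of $F$ with perfect security. With free shared randomness, the optimal rate of computing $n$ copies $\epsilon_n$-securely is:
\begin{itemize}
\item $PC_v(\pi)$, if $\epsilon_n\to0$ and $\epsilon_n\sqrt n\to\infty$;
\item $PC_t(\pi)$, if $\epsilon_n\sqrt{n\log n}\to0$ and $\log(1/\epsilon_n)=o(n)$.
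\end{itemize}
If $F$ is a deterministic function with a common output and $\pi$ is deterministic, both rates equal $\max_\mu[H(F|X)+H(F|Y)]$, and no shared randomness is needed.
\end{corollary}
The proof is given in the Appendix.

\section{The Cost of Privacy}\label{sec:cost}
In this section $\ell\ge4$ is an integer, and the constants in bounds involving $\ell$ are absolute. The examples use input alphabets that are very large as functions of $\ell$.

\subsection{Privacy can cost exponentially more than information}
In the first example, Bob sends a string that is partly data and partly noise. Alice knows all but one bit of the data, so the information cost is small. However, the boundary between data and noise can be moved one step at a time, with each step invisible to one player. To enforce Alice's knowledge on every input without exposing the boundary, we use a zero-knowledge product check of the kind developed in \cite{BBCGI}.

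\begin{theorem}\label{thm:sep1}
There is a randomized two-round protocol with $IC(\pi)\le3\log\ell+12$ and $PC_v(\pi)\ge\ell$. There are also randomized two-round protocols with $IC(\pi)\le1$ and arbitrarily large $PC_v(\pi)$.
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the set of binary strings of length at most $\ell$. Let $u^-$ be $u$ without its last bit, with $u^-=u$ if $u$ is empty. Take a field $\mathbb F$ of size $q$ with $4\ell<q\le8\ell$.

Alice holds $v\in\mathcal S$, and Bob holds $u\in\mathcal S$. In addition, for every function $h:\mathcal S\to\mathbb F$, Alice holds $\xi_h,\xi'_h\in\mathbb F$ and a polynomial $P_h$, while Bob holds $\chi_h,\chi'_h\in\mathbb F$ and a polynomial $Q_h$. Both polynomials have degree at most one.
\begin{enumerate}
\item Alice draws $h$ and $z\in\mathbb F\setminus\{0\}$ uniformly. She sends them together with
\[
w=h(v)+z\xi_h,\qquad w'=h(v)+z\xi'_h,\qquad w''=P_h(z).
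\]
\item Bob tests whether
\begin{equation}\label{eq:test}
(w-h(u)-z\chi_h)\,(w'-h(u^-)-z\chi'_h)=z\,(w''-Q_h(z)).
\end{equation}
If so, he sends $u$ followed by $\ell-|u|$ fresh random bits. Otherwise he sends $\bot$.
\end{enumerate}

\emph{Information cost.} Suppose that $v\notin\{u,u^-\}$. Except with probability $2/q$, we have $h(v)\notin\{h(u),h(u^-)\}$. The two sides of \eqref{eq:test} then differ by a polynomial in $z$ of degree at most two with a nonzero constant term. So the test passes with probability at most $4/(q-1)\le1/\ell$.

Since $h$ and $z$ are independent of the inputs, $I(M_1;X|Y)\le3\log q$. The quantity $I(M_2;Y|X,M_1)$ is at most the expected relative entropy between the law of Bob's message and any prediction made by Alice. Let her predict with the equal mixture of $\bot$, a uniform $\ell$-bit extension of $v$, and a uniform $\ell$-bit string.

If $v\in\{u,u^-\}$, the relative entropy is at most $1+\log3$. Otherwise, it is at most $\log3$ when the test fails and at most $\ell+\log3$ when it passes. Its expectation is thus below $3$ on every input, which gives the bound on $IC(\pi)$.

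\emph{Private cost.} For $0\le k'\le k\le\ell$ with $k-k'\le1$, define the prior $\mu_{k,k'}$ as follows. The string $u$ is uniform of length $k$, and $v$ consists of its first $k'$ bits. All the $\xi_h,\xi'_h,\chi_h,\chi'_h,Q_h$ are uniform and independent. Each $P_h$ is chosen to make \eqref{eq:test} an identity in $z$, which is possible because the constant term on the left vanishes. The test then always passes.

Bob's input has the same law under $\mu_{k,k}$ and $\mu_{k,k-1}$. Given his input, $h$ and $z$, the pair $(w,w')$ is uniform and $w''$ is determined by \eqref{eq:test}. Hence $V_B\mu_{k,k}=V_B\mu_{k,k-1}$.

Because the $Q_h$ are uniform, Alice's values $(\xi_h,\xi'_h,P_h)_h$ are uniform and independent of $(u,v)$. Under both $\mu_{k,k}$ and $\mu_{k+1,k}$, the string $v$ is uniform of length $k$, and $M_2$ is a uniform extension of $v$ given her input and $M_1$. Hence $V_A\mu_{k,k}=V_A\mu_{k+1,k}$.

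It follows that $\mu_{0,0}\sim_v\mu_{\ell,\ell}$. We have $G_B(\mu_{0,0})=\ell$ and $H_B(\mu_{\ell,\ell})=0$. Taking $\mu_1=\mu_2=\mu_3=\mu_{0,0}$ and $\mu_4=\mu_{\ell,\ell}$ in \eqref{eq:pc} gives $PC_v(\pi)\ge\ell$.

For the last statement, let Alice run this protocol with probability $1/(3\log\ell+12)$, and otherwise let both players send a dummy symbol. The equivalence classes are unchanged, and both bounds are multiplied by that probability.
\end{proof}

\subsection{The two error regimes have different rates}
\begin{theorem}\label{thm:sep2}
Let $k=\lceil\log\ell\rceil$. There is a randomized two-round protocol with $PC_v(\pi)\le k+5$ and $PC_t(\pi)\ge\ell-k$.
\end{theorem}
\begin{proof}
Alice holds $v\in\mathbb F_2^\ell$. Bob holds $u\in\mathbb F_2^\ell$ and a bit $e$.
\begin{enumerate}
\item Alice sends a uniformly random $k\times\ell$ matrix $h$ of rank $k$, together with $hv$.
\item If $hu\ne hv$, Bob sends $\bot$. Otherwise he accepts. He then sends $u$ if $e=0$, and a uniform element of the coset $\{u':hu'=hv\}$ if $e=1$.
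\end{enumerate}
For all $u\ne v$, he accepts with the same probability $\gamma\le2^{-k}\le1/\ell$.

Let $u=v$ be uniform. The choices $e=0$ and $e=1$ give transcript-equivalent priors. The first has $H_B=0$ and the second has $G_B=\ell-k$, so $PC_t(\pi)\ge\ell-k$.

For the upper bound, $H_A$ is constant, so $G_A(\mu_1)-H_A(\mu_3)\le k$. Let Alice predict $M_2$ with the equal mixture of $\bot$, the string $v$, and the uniform distribution on the coset. As in the previous proof, this gives $G_B-H_B\le\log3+\gamma\ell<3$ under every prior. It remains to show that
\[
H_B=(\ell-k)\Pr[e=1\text{ and Bob accepts}]
\]
varies by at most $2$ on each view-equivalence class.

Consider $\phi(x,y)=\Pr[M_2\notin\{\bot,v\}\,|\,x,y]$, which is the expectation of a function of Alice's view. It depends only on $e$ and on whether $u=v$. Bob knows $e$, and he accepts with probability $\gamma+(1-\gamma)\mathbf 1[u=v]$. So $\phi$ is also the expectation of a function of his view. By Lemma \ref{lem:stat}, $\phi(\mu)$ is constant on each class.

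On every input, $\phi$ differs from $\Pr[e=1\text{ and Bob accepts}]$ by at most $\max\{\gamma,2^{k-\ell}\}$. Thus $|H_B(\mu)-(\ell-k)\phi(\mu)|\le1$, as required.
\end{proof}

\subsection{Private compression cannot preserve rounds}
Given an $r$-round simulation, arrange its messages in slots $1,\dots,r+1$, with the odd slots belonging to Alice and some slots possibly empty. The following lemma is proved in the Appendix. It says that a player cannot make progress in sending a table entry before receiving its address.

\begin{lemma}\label{lem:address}
Let the inputs be i.i.d.\ over the copies. Suppose that, in each copy, the two inputs are independent given some part that both players hold. Suppose that the first player holds a uniform $\ell$-bit address and the second holds a uniform table of $2^\ell$ entries of $w\ell$ bits, both independent of the common part.

Consider protocols with $CC\le7\ell n$ in which the first player outputs all $n$ addressed entries with error $o(1)$. If the first player sends $nF$ bits in expectation up to the end of slot $\sigma\ge0$, then the second sends at least $nw(\ell-F-3)-o(n)$ bits in expectation after that slot.
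\end{lemma}

\begin{theorem}\label{thm:rounds}
Fix $r\ge1$. Consider $\epsilon_n$-private simulations with at most $r$ rounds, any amount of shared randomness, and $\epsilon_n\to0$.
\begin{enumerate}
\item[(a)] There is a randomized three-round protocol with $L=O(\ell)$ and $PC_t(\pi)\le2\ell+O(\log\ell)$ for which such simulations have rate at least $(2\ell-6)(1+1/r)$.
\item[(b)] There is a deterministic four-round protocol with $IC(\pi)\le3\ell+2$ for which such simulations have rate at least $3\ell-9+(\ell-3)2^{-r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $CC\le7\ell n$. In both examples, Alice holds $u\in\{0,1\}^\ell$ and a table $\Theta':\{0,1\}^\ell\to\{0,1\}^\ell$. We will find priors $\mu,\nu$ under which the laws of the record are $o(1)$-close.

Let $A_\sigma$ and $B_\sigma$ be the expected numbers of bits per copy sent by Alice and Bob up to slot $\sigma$. Along a subsequence they converge, to the same limits under both priors, and we use the same symbols for the limits. Let $A=A_{r+1}$, $B=B_{r+1}$ and $C=A+B$. The rate is at least $C$.

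(a) Bob holds a table $\Theta$ of the same shape as $\Theta'$, and a guess that is either a string or a table.
\begin{enumerate}
\item Alice sends $u$ and a standard randomized fingerprint of $\Theta'$. The fingerprint has an $O(\ell)$-bit seed, an $O(\log\ell)$-bit value, and collision probability at most $1/\ell$.
\item If Bob's guess is the string $u$, or a table with the same fingerprint, he sends $\Theta[u]$. Otherwise he sends $\bot$.
\item Alice sends $\Theta'[M_2]$, or $\bot$ if $M_2=\bot$.
\end{enumerate}
Here $H_A$ is constant and $H_B=0$, so $PC_t(\pi)\le\max_\mu I(\Pi;X|Y)+\max_\mu I(\Pi;Y|X)$. The second term is at most $\ell+1$.

For the first term, condition on Bob's input and the fingerprint seed. The transcript is then described by the fingerprint value, $O(1)$ flag bits, and one of the strings $u$ and $M_3$. Both strings are needed only after a fingerprint collision. So the first term is at most $\ell+O(\log\ell)$.

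Let $u,\Theta,\Theta'$ be uniform and independent. Under $\mu$ the guess is $\Theta'$, and under $\nu$ it is $u$. Then $V_A\mu=V_A\nu$, so the laws of the record are $2\epsilon_n$-close.

Apply Lemma \ref{lem:address} under $\mu$, with address $u$ and table $\Theta$. Apply it again under $\nu$, with address $\Theta[u]$ and table $\Theta'$. For every $\sigma$, this gives
\[
B_\sigma-A_\sigma\le B-\ell+3,\qquad A_\sigma-B_\sigma\le A-\ell+3.
\]
So $A_\sigma-B_\sigma$ stays in an interval of length $C-2\ell+6$. Each slot moves it by the expected length of that slot. Therefore $C\le(r+1)(C-2\ell+6)$, which rearranges to the claimed bound.

(b) Bob holds two tables $\Theta_1,\Theta_2$, an index $i\in\{1,3\}$ and a string $g\in\{0,1\}^\ell$. The first three messages are
\[
M_1=u,\qquad M_2=\Theta_1[u],\qquad M_3=\Theta'[M_2].
\]
The last is $M_4=\Theta_2[u]$ if $M_i=g$, and $M_4=\bot$ otherwise. If $\gamma=\Pr[M_i=g]$, then $H(\Pi|Y)\le1+(2-\gamma)\ell$ and $H(\Pi|X)\le1+(1+\gamma)\ell$. Hence $IC(\pi)\le3\ell+2$.

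Under both priors, $u,\Theta_1,\Theta_2$ are uniform and independent. Under $\mu$, we let $i=3$, let $g$ be an independent uniform string, and let every entry of $\Theta'$ equal $g$. Under $\nu$, we let $i=1$ and $g=u$, and let $\Theta'$ be an independent uniform table. In both cases the transcript is uniform on $\{0,1\}^{4\ell}$. Passing through the prior \eqref{eq:glue} shows that the laws of the record are $4\epsilon_n$-close.

Apply Lemma \ref{lem:address} under $\mu$, with address $u$ and table $(\Theta_1,\Theta_2)$. Apply it again under $\nu$, with address $\Theta_1[u]$ and table $\Theta'$. This gives
\[
B_\sigma\le2A_\sigma+(B-2\ell+6),\qquad A_\sigma\le B_\sigma+(A-\ell+3).
\]
Taking $\sigma=0$ shows that both bracketed terms are nonnegative. Each is therefore at most their sum $E=C-3\ell+9$.

Only one of $A_\sigma,B_\sigma$ changes in a slot, so
\[
\max\{A_\sigma,B_\sigma\}\le2\max\{A_{\sigma-1},B_{\sigma-1}\}+E.
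\]
Hence $2\ell-6\le B\le2^{r+1}E$, which is the claimed bound.
\end{proof}

For fixed $r$ and large $\ell$, part (a) exceeds the optimal private rate by $\Omega(L/r)$, matching Theorem \ref{thm:ach}. Part (b) exceeds $IC(\pi)$ as soon as $\ell>11\cdot2^r+3$.

\section{Conclusion}
We have determined the rate of private prior-free simulation of finite protocols, for honest-but-curious players, in two ranges of the error. Hiding the joint type costs no communication for deterministic protocols, although the optimal rate may be out of reach with any given number of rounds. For randomized protocols the cost can be exponentially larger. In our examples this happens because the simulation may not reveal how much of a message is noise.

We have not determined the rate when the error is constant, when it is exponentially small, or when it lies in the narrow range between $(n\log n)^{-1/2}$ and $n^{-1/2}$. The exact rate for a given number of rounds is also open, as is the case of players who deviate from the protocol.

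\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:switch}(b)]
Let $\mu_\theta=(1-\theta)\mu+\theta\nu$ and $\zeta=(\nu-\mu)/\mu_\theta$. Differentiating the product measure gives
\[
\frac{d}{d\theta}\E_{\mu_\theta}\psi_A=\E_{\mu_\theta}[\Lambda\psi_A],\qquad\Lambda=\sum_{c=1}^n\zeta(X_c,Y_c).
\]
We split $\zeta$ into a part invisible to Alice and a part invisible to Bob. For each possible transcript $m$, fix $y_m$ with $b_m(y_m)>0$. Define
\[
\zeta_B(x,y,m)=\mathbf 1[y=y_m]\,\frac{(V_A(\nu-\mu))(x,m)}{\mu_\theta(x,y)\,p(m|x,y)}
\]
when $p(m|x,y)>0$, and $\zeta_B=0$ otherwise. Let $\zeta_A=\zeta-\zeta_B$. All three functions are bounded uniformly in $\theta$.

Summing over $y$ against $\mu_\theta p$ shows that $\E[\zeta_A|X,\Pi]=0$. Since $\mu\sim_t\nu$, we have $\sum_x(V_A(\nu-\mu))(x,m)=0$ for every $m$, and so $\E[\zeta_B|Y,\Pi]=0$.

Let $\Lambda_A$ and $\Lambda_B$ be the sums of $\zeta_A$ and $\zeta_B$ over the copies, evaluated on the inputs and $Z_A$. Then $\Lambda=\Lambda_A+\Lambda_B$. In either ideal world, each of the three is a sum of $n$ bounded independent variables of mean zero. By Hoeffding's inequality, there is $J=O(\sqrt{n\log n})$ such that each exceeds $J$ in absolute value with probability at most $n^{-2}$. Let a bar denote replacement by $0$ when this happens.

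The variable $\Lambda$ depends only on the inputs, so $\E|\Lambda-\bar\Lambda|=O(1/n)$ in the real execution as well. There we also have $\bar\Lambda=\bar\Lambda_A+\bar\Lambda_B$ except with probability $\epsilon+3n^{-2}$. Using the closeness of $\psi_A$ and $\psi_B$, we obtain
\[
\E[\Lambda\psi_A]=\E[\bar\Lambda_A\psi_A]+\E[\bar\Lambda_B\psi_B]+O\big(J(\epsilon+1/n)\big).
\]
Moving the first expectation on the right to Alice's ideal world changes it by $O(J\epsilon)$. Removing the bar there changes it by $O(1/n)$. In that world $T$ is generated from $(\bX,\Pi^n)$, so $\E[\Lambda_A|\bX,\Pi^n,T]=0$ and the expectation vanishes. The second expectation is handled in the same way in Bob's ideal world. Integrating over $\theta\in[0,1]$ proves the bound.
\end{proof}

\begin{proof}[Proof of Claim \ref{clm:err}]
Fix the inputs, and let $t$ be their joint type. Define a \emph{reference execution} as follows. Sample $\Pi^n\sim p^n(\cdot|\bx,\by)$ independently of the seed, and let both players output it. Read the verbatim messages and Alice's cube from these transcripts. In each coded slot, set $U=h_0(W)$ and send $h_1(W)$. Fill the unused part of $R$ with uniform bits.

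By Hoeffding's inequality, applied to the partition and then to the transcripts, the empirical law of $(x,y,\Pi)$ on every batch is within any fixed distance of $t\cdot p$, except with probability $2^{-\Omega(n)}$. This includes the test batch. For a small enough distance, continuity gives the following three facts, stated for Alice's slots:
\begin{itemize}
\item $\|\bar f-\phi(t)\|_\infty\le\delta/2$, so $t\in\mathcal C$;
\item in each coded slot, the sum of empirical entropies is at most $G_A(t)+\delta\le g_A+\delta$, so $W$ is in Bob's list;
\item in each coded slot, $-\log P(W)\ge N(H_A(t)-\delta)\ge N(\rho_A-\delta)$.
\end{itemize}
The last two facts use that a coded slot contains each of Alice's rounds exactly once.

Bob's list has size at most $\mathrm{poly}(N)\,2^{N(g_A+\delta)}$. In the reference execution, both the list and $W$ are independent of the hash functions of the slot. So another listed tuple matches both hash values with probability at most $\mathrm{poly}(N)\,2^{-\delta N}$.

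Until a decoding error occurs, the real and reference executions differ only in how the pairs $(U,W)$ are drawn. In both, $W$ given $U$ has the law $P(\cdot\,|\,h_0(W)=U)$. Given the past and the seed, the distance between the two draws is therefore the distance of $h_0(W)$ from uniform.

This distance is zero if $k_0=0$. Otherwise, Lemma \ref{lem:lhl} with $k=N(\rho_A-\delta)$, together with the third fact, bounds its average over the reference execution by $2^{-\Omega(n)}$. There are constantly many slots. Coupling the executions slot by slot shows that the two laws of $(T,Z_A,Z_B)$ are $2^{-\Omega(n)}$-close on average over the seed.

The reference record is generated from the seed, $\Pi^n$ and the announced cube. Alice's simulator can compute the cube, so it reproduces this record exactly. Bob's simulator uses the cube containing the average $\bar g$ of $g(y,\Pi)$ over the test batch.

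If $*=t$, then $\bar g=\bar f$. If $*=v$, then by \eqref{eq:common}, given the partition, $\bar f-\bar g$ is an average of at least $\delta n$ independent bounded vectors of mean zero. The shifted grid separates the two points with probability at most $\E\|\bar f-\bar g\|_1/\delta=O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:func}]
Let $S_A(\cdot|x,o_A)$ and $S_B(\cdot|y,o_B)$ be the perfect simulators for $\pi$.

Given a private simulation of $\pi$, apply the local output maps to the simulated transcripts. This computes $F$ securely with the same error. Indeed, Alice's simulator can generate the transcripts using $S_A$ and then the record using $\Sim_A$, and Bob's is symmetric. Theorem \ref{thm:ach} gives the upper bounds.

Conversely, take an $\epsilon$-secure protocol for $n$ copies of $F$. Whenever $(o_A,o_B)$ has positive probability on $(x,y)$, the distributions $S_A(\cdot|x,o_A)$ and $S_B(\cdot|y,o_B)$ are equal, since both are the law of $\Pi$ given these four values. Let the players sample from them in each copy by the inverse distribution function, using the same fresh shared randomness $R'$. Finitely many bits suffice up to an additional error $\epsilon$.

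In either ideal world, the players obtain the same transcripts, and their joint law with the outputs is that of $n$ executions of $\pi$. Given $(\bx,\Pi^n)$, Alice can simulate the new record in three steps:
\begin{enumerate}
\item generate $O_A^n$ using the output map of $\pi$;
\item generate the old record using her simulator for the secure protocol;
\item draw $R'$ conditioned on yielding $\Pi^n$.
\end{enumerate}
Bob is symmetric. We have obtained an $O(\epsilon)$-private simulation of $\pi$ with no additional communication, so Theorem \ref{thm:conv} applies.

In the deterministic case, $\Pi$ and $F$ determine each other given either input. Hence $IC_\mu(\pi)=H(F|X)+H(F|Y)$, and the last statement follows from Corollary \ref{cor:free} and Theorem \ref{thm:ach} with $s=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:address}]
Call the first player's input $\bX$ and the second's $\bY$. Let $u_c$ and $\Theta_c$ be the address and the table in copy $c$. Let $R'$ consist of $R$ and all the common parts, and let $\tau$ be the communication up to the end of slot $\sigma$. The inputs are independent given $R'$, and hence also given $(R',\tau)$.

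The expected number of bits that the second player sends after slot $\sigma$ is at least the information that the remaining communication gives the first player. By Fano's inequality, it is therefore at least
\[
H\big((\Theta_c[u_c])_{c\le n}\,\big|\,\bX,R',\tau\big)-o(n)\ \ge\ \sum_cH\big(\Theta_c[u_c]\,\big|\,\bX,\Omega_c\big)-o(n),
\]
where $\Omega_c=(R',\tau,\Theta_{>c})$.

For each value of $\Omega_c$ and each address $u$, define $d_c(u)\in[0,\ell]$ by letting the conditional entropy of $\Theta_c[u]$ be $w(\ell-d_c(u))$. Since $\bX$ and $\Theta_c$ are independent given $\Omega_c$, the $c$th term above equals $w(\ell-\E\,d_c(u_c))$.

For a distribution $P$ on addresses and any function $d$, we have $\E_Pd\le D(P\|\mathrm{unif})+\log\E_{\mathrm{unif}}2^d$. Moreover, $2^d\le1+2^\ell d/\ell$ on $[0,\ell]$ by convexity. Applying these with $P$ equal to the law of $u_c$ given $\Omega_c$, we obtain
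\[
\E\,d_c(u_c)\le I(u_c;\Omega_c)+\E\log\Big(1+\frac1\ell\sum_ud_c(u)\Big).
\]

By the conditional independence of the inputs, $I(u_c;\Omega_c)=I(u_c;\tau|R')$. The addresses are independent, so these terms sum to at most $I(\bX;\tau|R',\bY)\le nF$.

By subadditivity of entropy, $w\,\E\sum_ud_c(u)\le I(\Theta_c;\tau|R',\Theta_{>c})$. These terms sum to at most $CC\le7\ell n$. By Jensen's inequality, the logarithmic terms therefore sum to at most $n\log8=3n$. Hence $\sum_c\E\,d_c(u_c)\le n(F+3)$, which proves the lemma.
\end{proof}

\end{document}
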